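# The value of the information in the Moral Hazard setting with an insider Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hajjej, Hillairet and Mnif measure what a Principal loses by not seeing the effort of her Agent, in a Brownian model with non-negative payments. We ask what becomes of this loss when the Agent also knows something about the future noise. We keep their assumptions, add a condition under which terminal lump sums bring no gain, and evaluate contracts at the Agent's almost optimal responses.

If the Agent sees the noise exactly, any positive time ahead, the Principal's value is the same as if she observed the effort, for every volatility. With equal discount rates, this is the first-best value.

For equal discount rates and a positive first-best effort $a^*$, we then determine how little information suffices. Consider private signals that multiply the probability of each noise event up to time $t$ by at most $e^{\kappa t}$. The first-best value can be approached by choosing such a signal and a contract if and only if $\kappa\ge h(a^*)/x$, where $h$ is the cost of effort and $x$ is the reservation utility. No single such signal yields the first-best value.

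*Keywords*: Moral Hazard, Principal-Agent, value of information, enlargement of filtration, strong formulation.

*MSC Classification*: 91B41, 91B43, 91B44, 93E20.

## 1 Introduction

Under moral hazard, a Principal (she) pays an Agent (he) on the basis of an output that mixes his effort with noise. Her loss is attributed to the fact that he knows more than she does. The models can be sorted by what he knows about the noise when he acts.

- He knows only its past. This is the setting of Holmström and Milgrom [9], Sannikov [19], Possamaï and Touzi [16], and Sung, Zhang and Zhu [21]. In discrete time, large rare penalties can bring the Principal close to the first-best (Mirrlees [12], Müller [13]), but limited liability excludes them.
- He receives a private signal before a single decision. This can hurt the Principal (Christensen [4]) or help her (Penno [15]).
- He sees the current shock in each of many periods. Edmans and Gabaix [7] use this timing to obtain explicit contracts. The closest work to ours is that of Sadzik and Stacchetti [18]. They characterize the limit value as the period length vanishes, and show that it depends on the timing of information within a period.

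Hajjej, Hillairet and Mnif [8] define the value of the information as the gap between the first-best and second-best values. They are inspired by the price that Amendinger, Becherer and Schweizer [1] attach to an insider's signal. They also use the strong formulation, in which the noise is fixed and does not depend on the effort. It therefore makes sense in their model to give an insider's signal to the Agent. This widens the information gap between the two parties. What does it do to the value of observing the effort?

We give two answers, both under Assumptions 2.1 and 2.2 below.

1. Exact foresight, however short or long, makes this value zero (Theorem 4.1). When the benchmark involves some effort, the value is positive without foresight (Proposition 5.2). It is then discontinuous in the length of the foresight.
2. For equal discount rates and $a^*>0$, a suitably chosen signal of finite rate $\kappa$ makes it arbitrarily small exactly when $\kappa\ge h(a^*)/x$ (Theorem 5.3). The threshold does not depend on the volatility. The rate is a uniform bound on likelihood ratios. For mutual information, we locate the threshold within an explicit interval.

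In both cases the Principal sees only the output and receives no message. The Agent uses his information to leave a trace in the output that he could not have produced without working. We know of no earlier form of either result.

The constructions borrow several ideas. Review periods go back to Radner [17]. Reducing a signal modulo a constant is the classical response to interference known to a transmitter (Tomlinson [22], see also Costa [5]). The second construction resembles a proof of work in the sense of Dwork and Naor [6].

Section 2 sets up the model and Section 3 treats the benchmark. Sections 4 and 5 contain the two results, and Section 6 gives an example. Theorem 5.3 is proved in the Appendix.

## 2 Formulation of the problem

The functions $\varphi,h,U:[0,\infty)\to[0,\infty)$ are the impact of the effort, its cost and the Agent's utility. His discount rate is $\lambda$, that of the Principal is $\delta$, and $x$ is his reservation utility.

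**Assumption 2.1.** The three functions are continuous, increasing and zero at $0$. Moreover:

- $\varphi$ is $C^2$, strictly concave and bounded, with supremum $\bar\varphi$;
- $h$ is $C^2$ and strictly convex, with $h'(0)>0$;
- $U$ is $C^2$ on $(0,\infty)$ and strictly concave, with $U'(0)=\infty$ and $U'(\infty)=0$;
- $\lambda\ge\delta>0$, $\sigma>0$ and $0<x<U(\infty)/\lambda$.

These are the conditions of [8], together with the requirement that a rent can deliver $x$. We write $c:=h\circ\varphi^{-1}$ for the cost of an output rate. It is convex and increasing on $[0,\bar\varphi)$, and tends to infinity at $\bar\varphi$. Let $U^*(p):=\max_{r\ge0}(pU(r)-r)$.

**Assumption 2.2.** For all $p>0$,
$$U^*(p)\le\int_0^\infty e^{-\delta t}\,U^*\big(pe^{-(\lambda-\delta)t}\big)\,dt .$$

This says that a rent does at least as well as a lump sum. For $\lambda=\delta$ it means $\delta\le1$. For $U(r)=r^\gamma$ it means $\delta+(\lambda-\delta)/(1-\gamma)\le1$, which holds in the numerical example of [8]. It can be dropped if lump sums are not allowed.

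*Information and efforts.* Let $W$ be a Brownian motion with natural filtration $\mathbb F$. The Agent's information is a filtration $\mathbb G\supset\mathbb F$, in which $W$ need not be a semimartingale. An effort is a $\mathbb G$-progressive process $A\ge0$ with $\mathbb E\int_0^\infty e^{-\lambda t}h(A_t)dt<\infty$. The output, started from $0$, is
$$X^A_t=\int_0^t\varphi(A_s)\,ds+\sigma W_t .$$

*Contracts.* A contract $\Gamma=(R,\tau,\xi)$ is defined on $C(\mathbb R_+)$ with its uncompleted canonical filtration. It consists of a progressive rent $R\ge0$, a stopping time $\tau$, and a payment $\xi\ge0$ measurable at $\tau$. It is evaluated at $X^A$. It must be specified on every path, since the law of $X^A$ may be singular with respect to that of $\sigma W$.

*Objective functions.* With the terminal terms equal to zero on $\{\tau=\infty\}$,
$$J^{Ag}(\Gamma,A)=\mathbb E\Big[\int_0^\tau e^{-\lambda t}\big(U(R_t)-h(A_t)\big)dt+e^{-\lambda\tau}U(\xi)\Big],$$
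$$J^{P}(\Gamma,A)=\mathbb E\Big[\int_0^\tau e^{-\delta t}\big(\varphi(A_t)-R_t\big)dt-e^{-\delta\tau}\xi\Big].$$
The noise does not enter $J^P$, so the Principal cannot profit by using the Agent as a forecaster.

*Value functions.* A contract is *acceptable* if $x\le\sup_AJ^{Ag}(\Gamma,A)<\infty$. Let $\mathcal A_\eta(\Gamma)$ be the set of efforts within $\eta$ of this supremum. Taking suprema over acceptable contracts, define
$$V^-_{\mathbb G}=\sup_\Gamma\,\lim_{\eta\downarrow0}\,\inf_{A\in\mathcal A_\eta(\Gamma)}J^P(\Gamma,A),\qquad V^+_{\mathbb G}=\sup_\Gamma\,\lim_{\eta\downarrow0}\,\sup_{A\in\mathcal A_\eta(\Gamma)}J^P(\Gamma,A).$$

**Remark 2.3.** These definitions require neither the existence of a best response nor a tie-breaking rule. Clearly $V^-_{\mathbb G}\le V^+_{\mathbb G}$. We prove lower bounds for $V^-$ and upper bounds for $V^+$, and the latter also apply to exact best responses. The case $\mathbb G=\mathbb F$ is the second-best setting of [8].

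## 3 The case of an observed effort

For $p>0$, let $r(p)$ maximize $pU(r)-r$ and let $a(p)$ maximize $\varphi(a)-ph(a)$. Denote the second maximum by $H(p)$. The function $r$ is continuous, positive and increasing, and $a$ is continuous and non-increasing. Hence
$$g(p):=U(r(p))-h(a(p))$$
is continuous and increasing. It is negative near $0$ and tends to $U(\infty)$. Let $\underline p$ be its zero.

There is a unique $p_0>\underline p$ such that
$$p_t:=\max\big(p_0e^{-(\lambda-\delta)t},\underline p\big)\quad\text{satisfies}\quad\int_0^\infty e^{-\lambda t}g(p_t)\,dt=x .$$
Put $r^*_t=r(p_t)$, $a^*_t=a(p_t)$, $y^*_t=\varphi(a^*_t)$ and
$$V^{obs}:=\int_0^\infty e^{-\delta t}(y^*_t-r^*_t)\,dt .$$
The problem is *non-degenerate* if $a^*\not\equiv0$. This is automatic for $\lambda>\delta$, because $h(a(\underline p))=U(r(\underline p))>0$.

The next proposition bounds the Principal's value and describes the contracts that come close to the bound. It uses a cumulated multiplier, as is usual under limited commitment [11].

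**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, let $\Gamma^n$ be acceptable and $A^n\in\mathcal A_{\eta_n}(\Gamma^n)$, with $\eta_n\to0$. The probability space and the Agent's filtration may depend on $n$.*

*(1) We have $\limsup J^P(\Gamma^n,A^n)\le V^{obs}$. In particular $V^+_{\mathbb G}\le V^{obs}$ for every $\mathbb G$.*

*(2) Suppose that the problem is non-degenerate and that $J^P(\Gamma^n,A^n)\to V^{obs}$. Put*
$$v^n_t=\frac{\varphi(A^n_t)-y^*_t}{\sigma},\qquad f^n_t=\big(U(R^n_t)\wedge U(r^*_t)\big)\mathbf 1_{\{t<\tau^n\}},$$
*the latter being a function of the output path. Then $\int_0^t|v^n_s|^2ds\to0$ in probability for all $t$. Along a subsequence, $f^n_t(X^{A^n})\to U(r^*_t)$ in probability for almost every $t$, and*
$$\int_0^\infty e^{-\lambda t}\liminf_n\mathbb E\big[f^n_t(\sigma W)\big]dt\le x.\tag{3.1}$$

*Proof.* Let $\Gamma$ be acceptable and $A\in\mathcal A_\eta(\Gamma)$, with $J^P>-\infty$. Define a finite signed measure on $\mathbb R_+$ by
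$$\nu(B)=\mathbb E\Big[\int_0^\tau\mathbf 1_B(s)e^{-\lambda s}\big(U(R_s)-h(A_s)\big)ds+\mathbf 1_B(\tau)e^{-\lambda\tau}U(\xi)\Big].$$
By following $A$ until $t$ and then making no effort, the Agent gets at least $\nu([0,t])$. Hence $\nu((t,\infty))\ge-\eta$.

The function $\Lambda_t=p_te^{(\lambda-\delta)t}$ is continuous and non-decreasing. For fixed $T$, Fubini's theorem gives
$$\int\Lambda_{s\wedge T}\,\nu(ds)=p_0J^{Ag}+\int_0^T\nu((t,\infty))\,d\Lambda_t\ge p_0J^{Ag}-\eta\Lambda_T .$$
Put $q_s=\Lambda_{s\wedge T}e^{-(\lambda-\delta)s}$ and $\Pi=U^*+H$, and let
$$d(p;r,a)=\Pi(p)-\big[\varphi(a)-r+p(U(r)-h(a))\big]\ge0 .$$
Then
$$J^P+\int\Lambda_{s\wedge T}\,\nu(ds)=\mathbb E\Big[\int_0^\tau e^{-\delta s}\big(\Pi(q_s)-d(q_s;R_s,A_s)\big)ds+e^{-\delta\tau}\big(q_\tau U(\xi)-\xi\big)\Big].$$
For $s\ge\tau$ we have $q_s\ge q_\tau e^{-(\lambda-\delta)(s-\tau)}$. By Assumption 2.2, the last term is therefore at most $\int_\tau^\infty e^{-\delta s}(\Pi-H)(q_s)ds$.

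Now $q=p$ on $[0,T]$, $q\le p_0$ everywhere, and $\Pi$ is non-negative and bounded on $(0,p_0]$. Moreover $e^{-\delta s}p_sg(p_s)=p_0e^{-\lambda s}g(p_s)$, so that $\int_0^\infty e^{-\delta s}\Pi(p_s)ds=V^{obs}+p_0x$. We obtain
$$J^P+p_0(J^{Ag}-x)+\Delta_T\le V^{obs}+\eta\Lambda_T+Ce^{-\delta T},\tag{3.2}$$
where $C$ depends only on the data and
$$\Delta_T=\mathbb E\Big[\int_0^{\tau\wedge T}e^{-\delta s}d(p_s;R_s,A_s)ds+\int_{\tau\wedge T}^Te^{-\delta s}H(p_s)ds\Big].$$
The quantity $\Delta_T$ is non-negative and non-decreasing in $T$, and $J^{Ag}\ge x-\eta$. Letting $n\to\infty$ and then $T\to\infty$ in (3.2) proves (1).

Under the hypotheses of (2), the same limits give $J^{Ag}(\Gamma^n,A^n)\to x$ and $\Delta^n_t\to0$ for every $t$. Since $H(p_s)>0$ for large $s$, we get $\tau^n\to\infty$ in probability.

The function $d$ is continuous, convex in $(r,a)$, and zero only at $(r(p),a(p))$. Thus $(R^n,A^n)\to(r^*,a^*)$ in $ds\otimes d\mathbb P$-measure on bounded time intervals, which gives the two convergences. Finally,
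$$\int_0^\infty e^{-\lambda t}\,\mathbb E[f^n_t(\sigma W)]\,dt\le J^{Ag}(\Gamma^n,0)\le J^{Ag}(\Gamma^n,A^n)+\eta_n\to x,$$
and Fatou's lemma gives (3.1). ∎

**Remark 3.2.** The number $V^{obs}$ is the value of a Principal who sees the effort and enforces it through payments. The proof of (1) applies to her unchanged. She attains the bound by paying $r^*_t$ as long as the effort has been $a^*$. Obedience is then a best response, because $g(p_t)\ge0$.

If $\lambda=\delta$, then $\Lambda$ is constant and the bound uses only the reservation constraint. So $V^{obs}$ equals the first-best value $V^{FB}$ of [8]. If $\lambda>\delta$, the first-best plan of [8] eventually gives the Agent a negative continuation utility, which non-negative payments cannot enforce. See [14] on this conflict between impatience and incentives.

## 4 The case of an Agent with foresight

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, suppose that for some $\varepsilon>0$ we have $\mathcal G_t\supset\mathcal F_{t+\varepsilon}$ for all $t$. Then*
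$$V^-_{\mathbb G}=V^+_{\mathbb G}=V^{obs}.$$
*In particular, both values equal $V^{FB}$ if $\lambda=\delta$.*

No upper bound is placed on $\mathbb G$: the Agent may know the whole path of $W$.

The contract uses a sawtooth. For $L>0$, let $\langle z\rangle$ be the representative of $z$ modulo $L$ in $(-L/2,L/2]$. For $y\ge0$,
$$\langle z+y\rangle\le\langle z\rangle+y,\quad\text{with equality if }\langle z\rangle+y\le L/2.\tag{4.1}$$
By the inequality, a score built from $\langle\cdot\rangle$ cannot overstate the effort. By the equality case, an Agent who knows the noise $z$ gets full credit, provided that he rests when $z$ is just below a jump.

*Proof.* By Proposition 3.1, it suffices to show that $V^-_{\mathbb G}\ge V^{obs}$.

*First step: the contract.* Fix $\zeta>0$ and put $2\zeta'=U(r^*_0+\zeta)-U(r^*_0)$. Take $\ell>0$ so small that $(1-e^{-\lambda\ell})U(r^*_0+\zeta)\le\zeta'$. For $j\ge0$, let
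$$I_j=[j\ell,(j+1)\ell),\qquad m_j=\int_{I_j}e^{-\lambda t}dt,\qquad y_j=y^*_{j\ell},\qquad w_j=e^{-\lambda\ell}U(r^*_{j\ell}+\zeta).$$
Since $U$ is concave and $r^*$ is non-increasing,
$$w_j-c(y_j)\ge g(p_{j\ell})+\zeta'\ge\zeta'.\tag{4.2}$$
Since $g(p_t)$ is non-increasing in $t$, it follows that
$$K:=\sum_jm_j\big(w_j-c(y_j)\big)\ge x+\zeta'/\lambda .$$

For an integer $n$, take $L=n^{1/4}$ and $\gamma_n=n^{-1/8}$. Split $I_j$ into $n$ intervals $B_{jk}$ with $\int_{B_{jk}}e^{-\lambda t}dt=m_j/n$. Their lengths are at most $\ell e^{\lambda\ell}/n$. Define, pathwise by integration by parts,
$$D_{jk}=\frac n{m_j}\int_{B_{jk}}e^{-\lambda t}dX_t,\qquad\Sigma_j=\frac1n\sum_{k=1}^n\langle D_{jk}\rangle .$$
The contract $\Gamma^n$ never stops and pays nothing on $I_0$. On $I_{j+1}$ it pays $r^*_{j\ell}+\zeta$ if $\Sigma_j\ge y_j-\gamma_n$, and nothing otherwise. Thus
$$J^{Ag}(\Gamma^n,A)=\sum_j\mathbb E\Big[m_jw_j\mathbf 1_{\{\Sigma_j\ge y_j-\gamma_n\}}-\int_{I_j}e^{-\lambda t}h(A_t)dt\Big].\tag{4.3}$$

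*Second step: the noise.* Below, the constants $C$ and the terms $o(1)$ are uniform in $j$, $k$ and $A$.

Write $D_{jk}=\bar y_{jk}+N_{jk}$, where $\bar y_{jk}\ge0$ is the discounted average of $\varphi(A)$ on $B_{jk}$. The variables $N_{jk}$ are independent, centered and Gaussian, and do not depend on $A$. By the Cauchy–Schwarz inequality, their variances are at least $\sigma^2/|B_{jk}|$. Their densities $\phi_{jk}$ are therefore bounded by $Cn^{-1/2}$.

The superlevel sets of $\phi_{jk}$ are intervals, so $\sum_{i\in\mathbb Z}\phi_{jk}(z+iL)\le1/L+\|\phi_{jk}\|_\infty$. Hence $\langle N_{jk}\rangle$ has a density bounded by $Cn^{-1/4}$. It is also centered, by symmetry, and bounded by $L/2$. With $\Xi_j=\frac1n\sum_k\langle N_{jk}\rangle$, we get
$$\mathbb E|\Xi_j|\le n^{-1/4},\qquad\mathbb P\big(\langle N_{jk}\rangle+y_j>L/2\big)\le Cn^{-1/4}.\tag{4.4}$$

*Third step: a good response.* For large $n$, the intervals $B_{jk}$ are shorter than $\varepsilon$. The Agent then knows $N_{jk}$ when $B_{jk}$ begins, and he can choose
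$$\varphi(A_t)=y_j\mathbf 1_{\{\langle N_{jk}\rangle+y_j\le L/2\}},\qquad t\in B_{jk}.$$
By (4.1) and (4.4), $\mathbb E|\Sigma_j-y_j|\le Cn^{-1/4}$. So he fails each test with probability at most $C\gamma_n$, and his cost on $I_j$ is at most $m_jc(y_j)$. Therefore
$$\sup_AJ^{Ag}(\Gamma^n,A)\ge K-o(1).\tag{4.5}$$
In particular, $\Gamma^n$ is acceptable for large $n$.

*Fourth step: all good responses.* Let $A$ be any effort and $\bar y_j=\frac1n\sum_k\bar y_{jk}$. By (4.1), $\Sigma_j\le\bar y_j+\Xi_j$. On the event
$$O_j=\{\Sigma_j\ge y_j-\gamma_n,\ \Xi_j\le\gamma_n\}$$
we thus have $\bar y_j\ge(y_j-2\gamma_n)^+$. By Jensen's inequality, the cost on $I_j$ is then at least $m_j(c(y_j)-o(1))$. Here we use that the $y_j$ lie in a compact subset of $[0,\bar\varphi)$.

Since $\mathbb P(\Xi_j>\gamma_n)\le\gamma_n$, formulas (4.2) and (4.3) give
$$J^{Ag}(\Gamma^n,A)\le K-\zeta'\sum_jm_j\mathbb P(O_j^c)+o(1).$$
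Comparing with (4.5), we see that $\mathbb P(O_j)\to1$ for each $j$, uniformly over $A\in\mathcal A_{1/n}(\Gamma^n)$.

As $\lambda\ge\delta$, we have $\int_{I_j}e^{-\delta t}\varphi(A_t)dt\ge e^{-\delta j\ell}m_0\bar y_j$. Letting $n\to\infty$ yields
$$V^-_{\mathbb G}\ge\sum_je^{-\delta j\ell}\big(m_0y_j-\ell(r^*_{j\ell}+\zeta)\big).$$
As $\ell\to0$, the right side tends to $V^{obs}-\zeta/\delta$. Since $\zeta$ is arbitrary, the proof is complete. ∎

**Remark 4.2.** The theorem also holds with exact best responses. Take $\ell\le\varepsilon$, so that the Agent knows $(N_{jk})_k$ at time $j\ell$. By (4.3) and Jensen's inequality, he maximizes separately for each $j$
$$w_j\mathbf 1_{\{\frac1n\sum_k\langle N_{jk}+z_k\rangle\ge y_j-\gamma_n\}}-\frac1n\sum_kc(z_k)$$
over the compact set $\{z:\max_kc(z_k)\le nw_j\}$. A jointly upper semicontinuous function, maximized over a compact metric space, has a Borel maximizer [3, Proposition 7.33]. So a best response exists, and the fourth step applies to it.

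**Remark 4.3.** The contracts $\Gamma^n$ depend neither on $\sigma$ nor on $\mathbb G$. They are not monotone in the output. Inequality (4.1) uses the fact that, as in [8], the Agent cannot destroy output.

## 5 The case of a partially informed Agent

A *signal* is a random variable $S$, with values in a standard Borel space, that the Agent privately learns at time $0$ after signing. His filtration is $\mathcal G_t=\mathcal F_t\vee\sigma(S)$, and we write $V^\pm_S$ for the values. We work on the canonical space of $(W,S)$. Let $\mathbb P$ be their joint law and $\mathbb Q$ the product of the marginals. Under $\mathbb Q$, $W$ is a $\mathbb G$-Brownian motion.

**Definition 5.1.** The signal

- is *regular* if $\mathbb P\ll\mathbb Q$ on every $\mathcal G_t$;
- has *rate $\kappa$* if $\mathbb P\le e^{\kappa t}\mathbb Q$ on every $\mathcal G_t$, that is, $\mathbb P(E\mid S)\le e^{\kappa t}\mathbb P(E)$ for $E\in\mathcal F_t$;
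- has *Shannon rate $\kappa$* if the relative entropy $\mathcal H_t(\mathbb P|\mathbb Q)$ on $\mathcal G_t$ is at most $\kappa t$ for every $t$.

Rate $\kappa$ implies Shannon rate $\kappa$, which implies regularity. Regularity is Jacod's condition [10]. The quantity $\mathcal H_t(\mathbb P|\mathbb Q)$ is the mutual information between $S$ and the noise up to $t$. It is the quantity that measures the gain of a logarithmic insider [2].

### 5.1 A fixed signal

**Proposition 5.2.** *Under Assumptions 2.1 and 2.2, suppose that the problem is non-degenerate. Then $V^+_S<V^{obs}$ in each of the following cases.*

*(i) $S$ is regular. This includes $\mathbb G=\mathbb F$.*

*(ii) $W=\alpha W'+\sqrt{1-\alpha^2}\,W''$ with $0\le\alpha<1$ and independent Brownian motions $W'$, $W''$, and $S$ is the whole path of $W'$.*

*In case (ii), however, $V^-_S\to V^{obs}$ as $\alpha\to1$.*

*Proof.* Suppose that $V^+_S=V^{obs}$, and take a sequence as in Proposition 3.1(2). Fix $t$ and put $W^n=W+\int_0^\cdot v^n_sds$. We claim that the law of $W^n$ on $[0,t]$ tends in total variation to that of $W$.

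Choose $\epsilon_n\to0$ such that $\mathbb P(\int_0^t|v^n_s|^2ds\ge\epsilon_n)\to0$. To prove the claim, we may set $v^n$ to zero once this integral reaches $\epsilon_n$.

In case (i), the Girsanov density that removes the drift $v^n$ is within $(e^{\epsilon_n}-1)^{1/2}$ of $1$ in $L^2(\mathbb Q)$. So, under $\mathbb Q$, the law of $(W^n,S)$ tends in total variation to that of $(W,S)$. Let $\psi(w,s)$ be bounded, measurable and uniformly Lipschitz in $w$ for the supremum norm. Uniformly over measurable $|F|\le1$,
$$\mathbb E^{\mathbb Q}[\psi(W,S)F(W^n)]=\mathbb E^{\mathbb Q}[\psi(W^n,S)F(W^n)]+o(1)=\mathbb E^{\mathbb Q}[\psi(W,S)F(W)]+o(1).$$
Such functions approximate $d\mathbb P/d\mathbb Q|_{\mathcal G_t}$ in $L^1(\mathbb Q)$, and the claim follows.

In case (ii), $W''$ is a $\mathbb G$-Brownian motion under $\mathbb P$. The same Girsanov estimate, applied to $W''$ with the drift $v^n/\sqrt{1-\alpha^2}$, proves the claim directly.

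By the claim, $f^n_t(X^{a^*})\to U(r^*_t)$ in probability for almost every $t$. The laws of $X^{a^*}$ and $\sigma W$ on $[0,t]$ are equivalent, so $f^n_t(\sigma W)$ has the same limit. Now (3.1) gives
$$x\ge\int_0^\infty e^{-\lambda t}U(r^*_t)\,dt=x+\int_0^\infty e^{-\lambda t}h(a^*_t)\,dt,$$
which contradicts non-degeneracy.

For the last statement, note that the proof of Theorem 4.1 uses foresight only in its third step. Let the Agent compute $N_{jk}$ there from $W'$ instead of $W$. For fixed $n$, the error tends to zero in $L^2$ as $\alpha\to1$, uniformly in $j$ and $k$. His decision rule has at most two discontinuities modulo $L$, and $\langle N_{jk}\rangle$ has a bounded density.

So for $\alpha$ close enough to $1$, depending on $n$, all his decisions on $I_j$ are unchanged with probability at least $1-\gamma_n$. Then (4.5) still holds, and the fourth step is valid for every filtration. ∎

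### 5.2 The critical rate of information

We now let the signal vary along with the contract. Take $\lambda=\delta$, so that $r^*$, $a^*$ and $y^*$ are constants, with
$$U(r^*)-h(a^*)=\lambda x,\qquad V^{FB}=(y^*-r^*)/\lambda .$$

**Theorem 5.3.** *Under Assumptions 2.1 and 2.2, suppose that $\lambda=\delta$ and $a^*>0$. Let $\kappa\ge0$ and*
$$\kappa^*=\frac{h(a^*)}{x}.$$

*(1) If $\kappa\ge\kappa^*$, the supremum of $V^-_S$ over signals of rate $\kappa$ equals $V^{FB}$.*

*(2) If $\kappa<\kappa^*$, the supremum of $V^+_S$ over signals of rate $\kappa$ is strictly less than $V^{FB}$.*

*(3) For signals of Shannon rate $\kappa$, the conclusion of (1) holds if $\kappa\ge\kappa^*$, and that of (2) holds if $\kappa<\kappa^*-\varphi(a^*)^2/(2\sigma^2)$.*

The proof is in the Appendix. In each period, the output of a long working phase selects one of many very short intervals at the end of the period. The Agent is dismissed if the output is unusually low on that interval.

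His signal names an effort level very close to $a^*$ that will, with high probability, select a safe interval. Most intervals are safe, so this advice carries little information. If he works less, he selects an interval about which he knows nothing, and he is dismissed at a rate close to $\kappa$.

**Remark 5.4.** The inequality $\kappa x\ge h(a^*)$ is the no-shirking condition of Shapiro and Stiglitz [20] for a Principal who inspects the effort at Poisson rate $\kappa$. For the purpose of reaching the first-best, one nat of information about the noise, given to the Agent, replaces one inspection by the Principal.

We do not determine the critical rate for $\lambda>\delta$, or its exact value for the Shannon rate. Nor do we claim that the contracts used in (1) admit exact best responses.

## 6 Numerical study

We take the functions of [8],
$$\varphi(a)=3(1-e^{-a/10}),\qquad h(a)=e^{a/10}-1,\qquad U(r)=r^{1/4},$$
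with $\lambda=\delta=0.2$. For $\underline p<p_0<3$,
$$h(a^*)=\sqrt{3/p_0}-1,\qquad y^*=3-\sqrt{3p_0},\qquad r^*=(p_0/4)^{4/3}.$$
The table evaluates these formulas. Only its last column depends on the volatility, which is set to the value $\sigma=1.85$ of [8].

| $p_0$ | $x$ | $V^{FB}$ | $\kappa^*$ | Bounds on the critical Shannon rate |
|---|---|---|---|---|
| 1.2 | 0.44 | 4.51 | 1.316 | [1.139, 1.316] |
| 1.5 | 1.53 | 3.04 | 0.270 | [0.157, 0.270] |
| 2.0 | 2.84 | 0.77 | 0.079 | [0.035, 0.079] |

A richer Agent is asked for less effort and has more to lose, so less information is needed. As $x\to0$, the critical rate behaves like $h(a(\underline p))/x$.

## 7 Appendix

**Proof of Theorem 5.3(1).** The upper bound is Proposition 3.1. Fix $r>r^*$, and put $u=U(r)$ and $x'=(u-h(a^*))/\lambda>x$. For $\ell>0$, let
$$\beta=e^{-\lambda\ell},\qquad\rho=e^{-\kappa\ell},\qquad m=(1-\beta)/\lambda .$$
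As $\ell\to0$, $mh(a^*)/(1-\rho)$ tends to $h(a^*)/\kappa\le x$. We fix $\ell$ so small that
$$\beta x'>\frac{m\,h(a^*)}{1-\rho}.\tag{7.1}$$
Let $n$ be large and $\rho_n=\rho+n^{-1/4}<1$. Let $b_n$ be the level that a standard normal variable exceeds with probability $\rho_n$.

*First step: the contract.* There is no test on $[0,\ell)$. For $k\ge1$, put $t_k=(k+1)\ell-\ell/n$. Choose disjoint intervals $J_{k,i}\subset(t_k,(k+1)\ell)$ of positive length, indexed by $i\in\mathbb Z$. With $\mu_n=\int_0^{\ell-\ell/n}e^{-\lambda t}dt$, write
$$\frac1{\mu_n}\int_{k\ell}^{t_k}e^{-\lambda(t-k\ell)}dX_t=\bar y_k+N_k,$$
where $\bar y_k$ comes from $\varphi(A)$ and $N_k$ from $\sigma W$. The Principal computes
$$i_k=\lfloor n^2(\bar y_k+N_k)\rfloor .$$
Test $k$ is passed if the increment of $X$ over $J_{k,i_k}$ is at least $\sigma b_n|J_{k,i_k}|^{1/2}$. The contract $\Gamma^n$ pays the rent $r$. It stops, with $\xi=0$, at time $(k+1)\ell$, where $k$ is the first failed test.

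*Second step: the signal.* Let $G_{k,i}$ be the increment of $W$ over $J_{k,i}$, divided by $|J_{k,i}|^{1/2}$. Put
$$i^*_k=\lfloor n^2(y^*+N_k)\rfloor,\qquad M_k=\big\{s\in\{0,\dots,n-1\}:G_{k,i^*_k+s}\ge b_n\big\}.$$
Using independent auxiliary randomness for each $k$, draw $S_k$ uniformly from $M_k$ if $|M_k|\ge\rho n$, and uniformly from $\{0,\dots,n-1\}$ otherwise. Let $S=(S_k)_{k\ge1}$.

Given $N_k$, each $s$ belongs to $M_k$ independently with probability $\rho_n$. By symmetry $S_k$ is uniform, and by construction $\mathbb P(S_k=s\mid W)\le1/(\rho n)$.

The pairs formed by $S_k$ and the increments of $W$ in period $k$ are independent across $k$. So the density of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal G_{(k+1)\ell}$ is a product of $k$ factors, each at most $1/\rho$. For $t\in[k\ell,(k+1)\ell]$ with $k\ge0$, the density on $\mathcal G_t$ is therefore at most $\rho^{-k}\le e^{\kappa t}$. Thus $S$ has rate $\kappa$.

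*Third step: a good response.* Let $\varphi(A)=y^*+S_k/n^2$ on $[k\ell,t_k)$ for $k\ge1$, and let $A=0$ elsewhere. Then $i_k=i^*_k+S_k$, so test $k$ is passed whenever $|M_k|\ge\rho n$. By Chebyshev's inequality, this event has probability at least $1-1/(4\sqrt n)$. Since $S_k/n^2\le1/n$,
$$\sup_AJ^{Ag}(\Gamma^n,A)\ge mu+\beta x'-o(1).\tag{7.2}$$
As $mu+\beta x'\ge x'>x$, the contract is acceptable for large $n$.

*Fourth step: all good responses.* Let $A$ be any effort. Define
$$E_k=\{\tau>k\ell\},\qquad F_k=E_k\cap\{i_k<i^*_k\}.$$
These events and the index $i_k$ are $\mathcal G_{t_k}$-measurable. On $E_k\setminus F_k$ we have $\bar y_k>y^*-n^{-2}$. By Jensen's inequality, the discounted cost of period $k$ is then at least $\beta^kC_n$, where
$$C_n=\mu_n\,c(y^*-n^{-2})\to m\,h(a^*).$$

Fix integers $i<j$. On the event $\{i^*_k=j\}\in\mathcal F_{t_k}$, the whole signal is a function of the auxiliary randomness and of the increments of $W$ outside $J_{k,i}$. On this event, $G_{k,i}$ is therefore standard normal conditionally on $\mathcal G_{t_k}$. The effort adds at most $\bar\varphi|J_{k,i}|$ to the tested increment. Hence, on $F_k$,
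$$\mathbb P(\text{test $k$ is passed}\mid\mathcal G_{t_k})\le\bar\rho_n:=\rho_n+\frac{\bar\varphi}{\sigma}\sqrt{\ell/n},$$
and $\bar\rho_n\to\rho$.

Let $\Phi=\sum_{k\ge1}\beta^k\,\mathbb P(\tau=(k+1)\ell)$. Then
$$\sum_{k\ge1}\beta^k\mathbb P(F_k)\le\frac{\Phi}{1-\bar\rho_n},\qquad\sum_{k\ge1}\beta^k\mathbb P(E_k)=\frac{\beta(1-\Phi)}{1-\beta}.\tag{7.3}$$
Consequently, uniformly in $A$,
$$\begin{aligned}J^{Ag}(\Gamma^n,A)&\le mu+\sum_{k\ge1}\beta^k\big[(mu-C_n)\mathbb P(E_k)+C_n\mathbb P(F_k)\big]\\&\le mu+\beta x'-\Big(\beta x'-\frac{m\,h(a^*)}{1-\rho}\Big)\Phi+o(1).\end{aligned}$$
By (7.1) and (7.2), $\Phi\to0$ uniformly over $A\in\mathcal A_{1/n}(\Gamma^n)$. For these efforts, (7.3) gives
$$J^P(\Gamma^n,A)\ge\mu_n(y^*-n^{-2})\sum_{k\ge1}\beta^k\mathbb P(E_k\setminus F_k)-\frac r\lambda=\frac{\beta y^*-r}{\lambda}+o(1).$$
Letting $n\to\infty$, then $\ell\to0$, then $r\downarrow r^*$ proves (1). It also proves the first half of (3). ∎

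**Proof of Theorem 5.3(2) and of the second half of (3).** Suppose that the supremum equals $V^{FB}$. There are then signals $S^n$, contracts $\Gamma^n$ and efforts $A^n$ to which Proposition 3.1(2) applies. Let $\mathbb P^n$ and $\mathbb Q^n$ be the corresponding laws. Fix $t$ such that $f^n_t(X^{A^n})\to U(r^*)$ in probability. In both cases, $\mathcal H_t(\mathbb P^n|\mathbb Q^n)\le\kappa t$.

For any probability $\mathbb Q'$ and any $D\in\mathcal G_t$, restricting the entropy to the partition $\{D,D^c\}$ gives
$$\mathcal H_t(\mathbb P^n|\mathbb Q')\ge\mathbb P^n(D)\log\frac1{\mathbb Q'(D)}-\mathsf h\big(\mathbb P^n(D)\big),\tag{7.4}$$
where $\mathsf h$ is the binary entropy function. In particular, $\mathbb Q^n(D_n)\to0$ implies $\mathbb P^n(D_n)\to0$.

*First step: the Girsanov densities.* Let $\theta=y^*/\sigma$. Under $\mathbb Q^n$, define
$$Z^n=\exp\Big(-\int_0^t(\theta+v^n_s)dW_s-\frac12\int_0^t(\theta+v^n_s)^2ds\Big),\qquad Z=e^{-\theta W_t-\theta^2t/2}.$$
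Choose $\epsilon_n\to0$ such that $\mathbb P^n(\int_0^t|v^n_s|^2ds>\epsilon_n)\to0$. For $\epsilon>0$, stopping and the Itô isometry give
$$\mathbb Q^n\Big(\Big|\int_0^tv^n_sdW_s\Big|>\epsilon,\ \int_0^t|v^n_s|^2ds\le\epsilon_n\Big)\le\frac{\epsilon_n}{\epsilon^2}.$$
Hence $Z^n/Z\to1$ in $\mathbb P^n$-probability. It follows that $\mathbb P^n(D_n)\to1$, where
$$D_n=\big\{Z^nf^n_t(X^{A^n})\ge(1-\epsilon)U(r^*)Z\big\},\qquad 0<\epsilon<1 .$$

The process $v^n$ is bounded. By Girsanov's theorem, $X^{A^n}$ has the law of $\sigma W$ on $[0,t]$ under $Z^n\mathbb Q^n$. Therefore
$$\mathbb E[f^n_t(\sigma W)]=\mathbb E^{\mathbb Q^n}\big[Z^nf^n_t(X^{A^n})\big]\ge(1-\epsilon)U(r^*)\,\mathbb E^{\mathbb Q^n}[Z\mathbf 1_{D_n}].\tag{7.5}$$

*Second step: signals of rate $\kappa$.* Under each $\mathbb P^n$, the process $W$ has the Wiener law. So $Z$ has a fixed law with mean one, and
$$\mathbb E^{\mathbb Q^n}[Z\mathbf 1_{D_n}]\ge e^{-\kappa t}\,\mathbb E^{\mathbb P^n}[Z\mathbf 1_{D_n}]\to e^{-\kappa t}.$$
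As $\epsilon$ is arbitrary, (7.5) and (3.1) give
$$x\ge\frac{U(r^*)}{\lambda+\kappa}=\frac{\lambda x+h(a^*)}{\lambda+\kappa}.$$
This means $\kappa\ge\kappa^*$, which proves (2).

*Third step: signals of Shannon rate $\kappa$.* The measure $Z\mathbb Q^n$ is a probability, and
$$\mathcal H_t(\mathbb P^n|Z\mathbb Q^n)=\mathcal H_t(\mathbb P^n|\mathbb Q^n)-\mathbb E^{\mathbb P^n}[\log Z]\le(\kappa+\theta^2/2)\,t .$$
Since $\mathbb P^n(D_n)\to1$, inequality (7.4) yields
$$\liminf_n\mathbb E^{\mathbb Q^n}[Z\mathbf 1_{D_n}]\ge e^{-(\kappa+\theta^2/2)t}.$$
As in the second step, we conclude that $\kappa+\theta^2/2\ge\kappa^*$. ∎
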